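# Transformers are optimal metalearners for linear classification: the tradeoff between tasks, examples and context

Claude

*Autonomous unpublished manuscript*

## Abstract

How much pretraining data does in-context learning require, and can a transformer learn from that amount? We answer both questions in the model of Magen and Vardi, where each task is a Gaussian mixture whose mean lies in an unknown $k$-dimensional subspace of $\mathbb R^d$. For any fixed target error, we determine up to constant factors how many pretraining tasks an arbitrary metalearner needs, as a function of the examples per task, the test context length and the two signal strengths. We then prove that one attention layer with separate key and query matrices, trained to convergence by gradient descent on a regularized logistic loss, attains this entire tradeoff. In particular, with $\Theta(N)$ examples per task and signal strength $R$, competing with a learner that knows the subspace takes $\Theta\big(k+\frac{dk}{NR^2}+\frac{dk^2}{N^2R^4}\big)$ tasks. The parameterization matters: linear attention with a merged key–query matrix can need quadratically more tasks.

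## 1 Introduction

A pretrained transformer can solve a new task from a few labeled examples in its prompt. This ability, called *in-context learning* (ICL), is a form of *metalearning*: structure shared by earlier tasks reduces the data needed for the next one.

Magen and Vardi [1] made this connection precise. Their tasks are Gaussian mixtures with means $\pm\mu$ in a common $k$-dimensional subspace of $\mathbb R^d$, where $\|\mu\|=R$ in training and $\|\mu\|=\tilde R$ at test time. They proved that trained linear attention needs only $\tilde O(k/\tilde R^4)$ in-context examples, nearly matching a learner that knows the subspace. Their guarantee uses on the order of $dk/R^2$ pretraining tasks with $d/R^2$ examples each.

**Metalearning Objective.** A metalearner consumes three resources: pretraining tasks, examples per task, and examples of the new task. The optimality shown in [1] concerns only the third. That paper leaves open the minimal requirements on the first two, and whether they differ between transformers and general algorithms. We therefore ask:

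> *Which combinations of the three resources make metalearning possible, and does a trained transformer succeed on all of them?*

### 1.1 Our contribution

- **The tradeoff.** We give an explicit formula for the number of tasks that any algorithm needs (Theorem 3.1). It is tight up to constants, with no logarithmic factors.
- **Transformers attain it.** One linear or softmax attention layer, trained by regularized gradient descent (GD) from a random initialization, matches the lower bound, even with two examples per task (Theorem 3.2). For constant signal strengths and $k$ above a constant, ordinary weight decay is the only regularization needed (Theorem 3.3).
- **Merging keys and queries is costly.** In the basic regime, $\Theta(d/N)$ tasks with $\Theta(N)$ examples each are optimal, while the convex model of [1] needs $\Theta(d^2/N^2)$ (Theorem 3.4).

### 1.2 Related Work

**In-context learning.** The closest work is [1], which builds on Frei and Vardi [2]. In regression, Wu et al. [3] bound the number of pretraining tasks for linear attention. Lu et al. [4] and Takanami et al. [5] derive high-dimensional asymptotics, the latter for low-rank tasks. Oko et al. [6] and Shi et al. [7] show that transformers exploit low-dimensional families of nonlinear tasks. To our knowledge, no earlier result matches a gradient-trained transformer against all metalearners in the three resources jointly.

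**Metalearning.** Learning a shared linear representation was studied in [8, 9], among others. Niu et al. [10] determine, up to logarithms, the minimax rate for *estimating the subspace* in well-conditioned multi-task regression. Their threshold $dk/N+dk^2/N^2$ is the counterpart of (5) below at $R=1$, and our matrix $G$ is the analogue of their split-sample statistic. A lower bound for estimation does not imply one for prediction, and we show that the two thresholds can differ polynomially. A related gap is known in Gaussian clustering [11]. Our term $d/\theta^2$ is the scale of the spectral transition of [12]. We obtain it with the conditional second moment method [13], combined with a reduction from prediction to detection.

**Implicit Regularization in Transformers.** Weight decay on two factors acts as a nuclear-norm penalty on their product [14], a fact studied for attention in [15]. Penalizing the product itself is the *Frobenius decay* of Khodak et al. [16]. For a teacher–student attention model, Boncoraglio et al. [17] predict a gap of order $d$ versus $d^2$ samples between factorized and merged training. We prove a finite-sample gap of this kind for ICL. Saunshi et al. [18] separate convex from non-convex metalearning in a different resource, the number of examples of the new task.

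## 2 Preliminaries

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $a\wedge b=\min(a,b)$, and $\mathsf N$ for the standard Gaussian law in any dimension. A target error $\epsilon\in(0,1/10]$ is fixed throughout. The constants $c,C$, and those in $\lesssim$, $\asymp$, $O$ and $\Theta$, depend at most on $\epsilon$.

### 2.1 Data Generation Setting

Let $k\le d/4$. Let $P\in\mathbb R^{d\times k}$ satisfy $P^\top P=I_k$, and put $\Pi=PP^\top$. A *task of strength $R$* has mean $\mu=RPw$ with $w$ uniform on $\mathbb S^{k-1}$. Its examples are independent pairs $(x,y)$ with $y$ uniform on $\{\pm1\}$ and $x=y\mu+z$, where $z\sim\mathsf N$.

**Assumption 2.1 (training-time distribution).** The learner receives $B$ independent tasks of strength $R>0$. Task $\tau$ has mean $\mu_\tau$ and $2N$ examples $(x_{\tau,i},y_{\tau,i})$, where $N\ge1$.

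**Assumption 2.2 (test-time distribution).** The learner receives $M\ge1$ examples of a fresh task of strength $\tilde R$, and predicts the label of one more.

A metalearner is any randomized prediction rule. It may know every parameter except $P$. It *succeeds* if, for every $P$, its error probability over all randomness is at most $\epsilon$. Let $B^\star$ be the least $B$ for which some metalearner succeeds.

### 2.2 Attention Model & Tokenization

Each context example is entered as two tokens, $(x_i,y_i)$ and $(-x_i,-y_i)$. The query $x$ attends to a token $(x',y')$ with logit $\langle Kx',Qx\rangle/\rho$ and reads the value $\rho y'$. The matrices $K,Q\in\mathbb R^{d\times d}$ are trained, and the temperature $\rho\in[1,\infty]$ is fixed. With $W=K^\top Q$ and $s_i=y_ix_i^\top Wx$, softmax attention on $L$ examples outputs

$$
f_\rho=\rho\,\frac{\sum_{i\le L}\sinh(s_i/\rho)}{\sum_{i\le L}\cosh(s_i/\rho)},\qquad
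f_\infty=\Big(\frac1L\sum_{i\le L}y_ix_i\Big)^{\!\top}Wx .\tag{1}
$$

The prediction is the sign of the output. The limit $f_\infty$ is exactly the linear attention predictor of [1, 2].

### 2.3 Gradient Descent & Weight Decay

The first $N$ examples of each task serve as context, and the last $N$ as queries. For a training context length $L\le N$, we form $\lfloor N/L\rfloor$ disjoint *episodes* per task, each with $L$ context examples and $L$ queries. Let $\mathcal L_\rho(W)$ be the average of $\log(1+e^{-yf_\rho})$ over all these queries. The objective is

$$
F(K,Q)=\mathcal L_\rho(K^\top Q)+\frac\lambda2\big(\|K\|_F^2+\|Q\|_F^2\big)+\frac\gamma2\|K^\top Q\|_F^2,\tag{2}
$$

with weight decay $\lambda>0$ and Frobenius decay $\gamma\ge0$.

We initialize from any density on $\{\|K\|_F,\|Q\|_F\le1\}$ and run GD with a sufficiently small constant step size. The *trained transformer* is the limit, and non-convergence counts as an error. No hyperparameter depends on $P$.

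**Proposition 2.3.** *Suppose all training inputs have norm at most $X$, and the step size is below a threshold depending only on $X$ and the numerical parameters. Then GD converges almost surely, and its limit $W=K^\top Q$ satisfies*

$$
-\nabla\mathcal L_\rho(W)-\gamma W\in\lambda\,\partial\|W\|_* .\tag{3}
$$

## 3 Main Results

Define

$$
\theta=\frac{NR^2}{k},\qquad D=k+\frac d\theta,\qquad m=M\tilde R^4 .
$$

Here $\theta$ is the signal-to-noise ratio of one training task in each direction of the subspace, and $m$ is the largest dimension, up to constants, in which the test prompt alone suffices for learning. The tradeoff is given by

$$
\boxed{\ \bar B=1+\frac d{\theta^2}+\frac D{\tilde R^2}+\min\Big\{\frac{D^2}{m},\ D\sqrt{\frac km}\Big\}.\ }\tag{4}
$$

**Assumption A.** For a sufficiently large constant $C_*=C_*(\epsilon)$, we have $\tilde R\ge C_*$ and $C_*k\le m\le d/C_*$.

Up to constants, this is the whole range in which pretraining matters. If $\tilde R\ll1$ or $m\ll k$, small error is impossible even when $P$ is known [1, 11]. If $m\gg d$, the choice $W=I$ succeeds without pretraining.

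**Theorem 3.1 (every metalearner).** *Under Assumption A, $B^\star\ge c\bar B$ for an absolute constant $c>0$.*

**Theorem 3.2 (transformers attain the tradeoff).** *Suppose Assumption A holds and $B\ge C_*\bar B$. Take $L=N$. There are $\lambda>0$ and $\gamma_0$ such that the trained transformer succeeds for every $\gamma\ge\gamma_0$ and every $\rho\in[1,\infty]$. Consequently $B^\star\asymp\bar B$.*

Theorem 3.2 uses polynomially large Frobenius decay, which keeps the logits and outputs small. The next theorem uses none, or an explicit moderate amount.

**Theorem 3.3 (ordinary weight decay).** *Suppose Assumption A holds, $k\ge C_*$, $R\ge1$ and $\lambda=R^2/(4k)$. Assume one of the following:*

1. *$\gamma=0$, $R^4\le k$, $L=N\wedge\lfloor k/R^4\rfloor$, and $B\ge C_*\big(k+\frac{dk}{N}+\frac{dk^2}{N^2R^4}\big)$.*
2. *$\gamma\ge\frac{R^4}k+\frac1N$, $L=N$, and $B\ge C_*\big(k+\frac{dk}{NR^2}+\frac{dk^2}{N^2R^4}\big)$.*

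*Then the trained transformer succeeds for $\rho=\infty$ and for all sufficiently large finite $\rho$.*

Now suppose that $W$ is trained directly from zero, as a single merged matrix. For any loss, step sizes, minibatches and weight decay, the iterates and their limiting directions lie in

$$
\mathcal S=\operatorname{span}\{x_{\tau,i}x_{\tau,j}^\top:\ \tau\le B,\ i\le N<j\}.
$$

So does the max-margin solution analyzed in [1].

**Theorem 3.4 (merged attention).** *There is an absolute constant $c>0$ with the following property. If $m\ge1$ and*

$$
1\le B\le\frac{c\,d^2}{N^2m\,(1+R^2/k)^2},
$$

*then $f_\infty$ has error at least $1/5$ for every choice of $W\in\mathcal S$ based on the pretraining data.*

These theorems have several consequences.

- **The cost of matching a learner that knows $P$.** For $m\asymp k$,
$$
B^\star\asymp k+\frac{dk}{NR^2}+\frac{dk^2}{N^2R^4}.\tag{5}
$$
At the task size $N\asymp d/R^2$ used in [1], this is $\Theta(k)$ tasks, fewer than in [1] by a factor $d/R^2$. Every smaller task size, down to two examples, is also allowed.

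- **ICL emerges abruptly.** For bounded $\tilde R$, formula (5) holds for every $m$ in Assumption A. With a small constant times that many tasks, every algorithm needs $\Omega(d)$ in-context examples. With a large constant times that many, the transformer needs $O(k)$.

- **Metalearning can precede learning the subspace.** Take $k$ constant, $N=M=1$ and $R^2=\tilde R^2=d^{1/3}$. Then $B^\star\asymp d^{1/3}$. By (10) below, the span of the empirical task means then captures only an $O(d^{-1/3})$ fraction of the subspace. Capturing a constant fraction requires $\Omega(d^{2/3})$ tasks.

- **Weight decay alone is often optimal.** Theorem 3.3(1) matches the lower bound for all $M$ when $R$ and $\tilde R$ are bounded, and also when $N\le k/R^4$. It is always within a factor $O(R^2)$ of (5).

- **A quadratic separation.** Let $k,R,\tilde R,M$ be constants satisfying Assumption A, and let $N\le d$. Separate keys and queries need $\Theta(d/N)$ tasks. The merged model needs $\Theta(d^2/N^2)$, where the upper bound is attained by one gradient step (see (11)).

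## 4 Proof Sketch

Put $u=yx$, so that $u=\mu+z$ with $z\sim\mathsf N$. Let $a_e$ and $b_e$ be the averages of $u$ over the context and the queries of episode $e$. With $n=B\lfloor N/L\rfloor$ episodes, define

$$
G=\frac1n\sum_ea_eb_e^\top=-2\nabla\mathcal L_\rho(0),\qquad \mathbb EG=\kappa\Pi,\qquad\kappa=R^2/k.
$$

**Lower bound.** Successful prediction forces the test examples to be distinguishable from noise, given the pretraining data. A direct second moment bound is too weak, because it also counts the information in the pretraining data itself. We therefore add many virtual test tasks, which share that cost. Applying this argument with the training coefficients hidden, and then with them fixed, gives two bounds. Rotation invariance gives the rest.

**Upper bound.** Under strong Frobenius decay, (3) says that $W$ is nearly proportional to $G$ with its singular values soft-thresholded. The delicate regime is $k\ll B\ll D$, where $G$ is far from its mean. There all $B$ nonzero singular values are nearly equal, but $k$ of them are slightly larger. Their singular vectors are weakly but evenly aligned with the subspace, which is enough for prediction.

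**Ordinary weight decay.** The nuclear norm confines $W$ to the cone $\|W\|_*\le4\sqrt k\|W\|_F$. On that cone, a small-ball argument shows that the logistic loss itself controls $\|W\|_F$.

**Merged attention.** The space $\mathcal S$ has dimension at most $BN^2$ inside a space of dimension $d^2$. We show that it is nearly orthogonal to $\mu\mu^\top$.

## 5 Conclusion and Future Directions

For Gaussian mixtures with a shared subspace, one trained attention layer is as sample-efficient as any metalearner, in all three resources at once.

Our constants depend on the target error, and we do not bound the number of GD steps. The softmax results use mirrored tokens and operate with small logits. It remains open whether strongly nonlinear attention attains (4), and whether ordinary weight decay does so for unbounded signal strengths.

## Appendix A. Notations and Additional Lemmas

"With high probability" means with failure probability at most $\epsilon/100$. Hidden constants never depend on $C_*$, which is chosen last. Set

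$$
X=R+\tilde R+C\sqrt{d+\log(BN+M)}.
$$

With high probability, all training and test inputs have norm at most $X$.

The test margin of linear attention is $yf_\infty=\hat\mu^\top Wu$, where $\hat\mu=\mu+\xi/\sqrt M$, $u=\mu+z$, and $\xi,z\sim\mathsf N$ are independent.

We use the following standard facts. See [19] for (F1) and (F2), and [20] for (F5).

- **(F1)** For a standard Gaussian $Z\in\mathbb R^{d\times n}$ and a fixed $H$, $\mathbb E\|HZ^\top\|\le\|H\|_F+\sqrt d\|H\|$. If $n\le d$, then $\mathbb E\,\sigma_{\min}(Z)\ge\sqrt d-\sqrt n$.
- **(F2)** If $H\in\mathbb R^{J\times p}$ has i.i.d. rows, standard Gaussian or uniform on $\sqrt p\,\mathbb S^{p-1}$, then $\mathbb E\|H^\top H/J-I\|\le C(\sqrt{p/J}+p/J)$ with $C$ absolute.
- **(F3)** For $w$ uniform on $\mathbb S^{p-1}$, we have $\mathbb Ee^{\langle h,w\rangle}\le e^{\|h\|^2/(2p)}$ and $\mathbb E(w^\top\Delta w)^2\le((\operatorname{tr}\Delta)^2+2\|\Delta\|_F^2)/p^2$.
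- **(F4)** If $H$ is a bounded random vector, $H'$ an independent copy, and $Z\sim\mathsf N$ is independent of $H$, then $\mathrm{KL}(H+Z\,\|\,\mathsf N)\le\log\mathbb Ee^{\langle H,H'\rangle}$. This is the inequality $\mathrm{KL}\le\log(1+\chi^2)$.
- **(F5)** Let $\mathsf S_\lambda$ replace each singular value $\sigma$ by $(\sigma-\lambda)_+$. It is the proximal map of $\lambda\|\cdot\|_*$. Hence $\|\mathsf S_\lambda T-\mathsf S_\lambda T'\|_F^2\le\langle\mathsf S_\lambda T-\mathsf S_\lambda T',T-T'\rangle$.

**Lemma A.1.** *For fixed $W$ and $r>0$, let $\Delta=P^\top WP-rI$. Then*

$$
\mathbb P\Big(\hat\mu^\top Wu\le\frac{r\tilde R^2}2\Big)\le\frac4{r^2}\Big[\frac{(\operatorname{tr}\Delta)^2+2\|\Delta\|_F^2}{k^2}+\frac{\|P^\top W\|_F^2+\|WP\|_F^2}{k\tilde R^2}+\frac{\|W\|_F^2}m\Big].
$$

*Proof.* Write $\mu=\tilde RPw$. Then

$$
\hat\mu^\top Wu-r\tilde R^2=\tilde R^2w^\top\Delta w+\mu^\top Wz+\frac{\xi^\top W\mu}{\sqrt M}+\frac{\xi^\top Wz}{\sqrt M}.
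$$

The four terms are orthogonal in $L^2$. Apply (F3) and Markov's inequality to the square. ∎

**Lemma A.2.** *If $B\ge k$, then with high probability*

$$
\frac{\|G-\kappa\Pi\|}\kappa\lesssim\sqrt{\frac kB}+\sqrt{\frac d{nL\kappa}}+\sqrt{\frac d{nL^2\kappa^2}}+\frac d{nL\kappa}.
$$

*Proof.* Let $H\in\mathbb R^{d\times n}$ list the task means of the episodes. Then $nG=(H+Z/\sqrt L)(H+Z'/\sqrt L)^\top$ for independent standard Gaussian $Z,Z'$. By (F2), $\mathbb E\|HH^\top/n-\kappa\Pi\|\lesssim\kappa\sqrt{k/B}$, so $\mathbb E\|H\|\lesssim\sqrt{n\kappa}$. By (F1), $\mathbb E\|HZ^\top\|\lesssim\sqrt{dn\kappa}$ and $\mathbb E\|ZZ'^\top\|\lesssim\sqrt{dn}+d$. Apply Markov's inequality. ∎

**Lemma A.3.** *Let $\Pi_0$ be an orthogonal projection of rank $k$. Let $T=aI+b(\Pi_0+E)$ with $a\ge0$, $b>0$ and $\|E\|<1/2$. Then $\mathsf S_{a+b/2}T=\frac b2(\Pi_0+\Delta)$ with $\|\Delta\|_F\le3\sqrt k\|E\|$.*

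*Proof.* We have $\mathsf S_{a+b/2}(aI+b\Pi_0)=\frac b2\Pi_0$. By Weyl's inequality, $\mathsf S_{a+b/2}T$ has rank at most $k$, so $\Delta$ has rank at most $2k$. Now (F5) gives $\|\Delta\|_F^2\le2\langle\Delta,E\rangle\le2\sqrt{2k}\|\Delta\|_F\|E\|$. ∎

**Lemma A.4.** *Suppose the inputs have norm at most $X$, and put $s=X^2\|W\|_F$. Then*

$$
|f_\rho|\lesssim s,\qquad|f_\rho-f_\infty|\lesssim s^3/\rho^2,\qquad\|\nabla\mathcal L_\rho\|_F\lesssim X^2,
$$

$$
\|\nabla\mathcal L_\rho-\nabla\mathcal L_\infty\|_F\lesssim X^2(s^2+s^3)/\rho^2,\qquad\|\nabla\mathcal L_\infty+G/2\|_F\le X^2s.
$$

*Proof.* As a function of $\mathbf s=(s_i)$, we have $f_\rho(\mathbf s)=\rho f_1(\mathbf s/\rho)$, and $f_1$ is the mean token label under the softmax. Its derivative in directions $v_1,\dots,v_j$ is a joint cumulant of bounded variables. For $j\le3$ it is therefore at most $C\prod_l\|v_l\|_\infty$ in absolute value.

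Since $f_1$ is odd with linear part $f_\infty$, Taylor's theorem gives

$$
\|\nabla_{\mathbf s}f_\rho-\nabla_{\mathbf s}f_\infty\|_1\lesssim1\wedge(\|\mathbf s\|_\infty^2/\rho^2).
$$

The claims follow by integration and the chain rule. Here $|s_i|\le s$, $\|\nabla_Ws_i\|_F\le X^2$, and the first two derivatives of the logistic loss are bounded by one. ∎

## Appendix B. Proof of Proposition 2.3

The function $F$ is analytic and coercive. Take a ball containing all initial sublevel sets, and enlarge its radius by one. Let the inverse step size exceed the norms of the gradient and Hessian on this ball. Then $F$ decreases along GD, and the iterates stay in their initial sublevel set.

Two known results now apply.

- A bounded GD sequence for an analytic function, with such a step size, converges to a single critical point [21].
- For a $C^2$ function whose Hessian norm is bounded below the inverse step size, the initializations that converge to a critical point with a negative Hessian eigenvalue form a null set [22].

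We apply the second result to $F$ times a smooth cutoff that equals one on the ball, decreasing the step size if necessary. Almost surely, then, the limit is a critical point with positive semidefinite Hessian.

The rest is the usual factorization argument (cf. [23]). Put $\Gamma=\nabla\mathcal L_\rho(W)+\gamma W$. Criticality means $Q\Gamma^\top=-\lambda K$ and $K\Gamma=-\lambda Q$. Hence

$$
-\langle\Gamma,W\rangle=\lambda\|K\|_F^2=\lambda\|Q\|_F^2\ge\lambda\|W\|_*.
$$

To obtain (3), it remains to show $\|\Gamma\|\le\lambda$. If $K$ is invertible, this follows from $K\Gamma\Gamma^\top=\lambda^2K$. Otherwise, take a unit vector $e$ with $K^\top e=0$, so that also $Q^\top e=0$. For unit vectors $p,q$,

$$
F(K+sep^\top,\,Q-seq^\top)-F(K,Q)=s^2(\lambda-p^\top\Gamma q)+o(s^2).
$$

Thus $p^\top\Gamma q\le\lambda$. ∎

## Appendix C. Proof of Theorem 3.1

All constants in this section are absolute. Fix a successful metalearner, and draw $P$ from the Haar measure. Let $V\in\mathbb R^{B\times k}$ have rows $w_\tau$, and set $t=2NR^2=2k\theta$. The normalized empirical task means form the matrix

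$$
Y=\sqrt t\,PV^\top+Z,\qquad Z\sim\mathsf N.
$$

The labels and the within-task residuals of the vectors $u=yx$ are independent of $(P,V,Y)$ and of the test task. We may thus regard them as internal randomness of the learner.

### C.1 From prediction to detection

Let $\mathcal I$ be information about the pretraining tasks that includes $Y$. For examples $u_1,u_2,\dots$ of the test task, put

$$
\Psi=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u_1,\dots,u_{2M}\mid\mathcal I)\,\big\|\,\mathsf N\big).
$$

**Lemma C.1.** *Under any law of $V$, if the error is at most $1/4$, then $\Psi\ge M/8$.*

*Proof.* Let $\delta_i=\mathbb E\,\mathrm{KL}(\mathrm{Law}(u_i\mid\mathcal I,u_{<i})\,\|\,\mathsf N)$. By exchangeability and convexity of KL, $\delta_i$ is nondecreasing. The chain rule gives $\Psi\ge M\delta_{M+1}$.

The query is $yu_{M+1}$. If $u_{M+1}$ were replaced by independent standard Gaussian noise, every rule would have error $1/2$. By Pinsker's inequality, the actual error is at least $1/2-\sqrt{\delta_{M+1}/2}$. Hence $\delta_{M+1}\ge1/8$. ∎

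### C.2 A conditional second moment

Call a $J\times k$ matrix with unit rows *regular* if its squared operator norm is at most $C_0(1+J/k)$. By (F2), we can fix $C_0$ so that i.i.d. uniform rows are regular with probability at least $1/2$. Let $\nu_J$ be their law conditioned on regularity. By rotation invariance, each row is still uniform under $\nu_J$.

We need the following bound for fixed $H$:

$$
\mathbb Ee^{\langle P,H\rangle}\le e^{2\|H\|_F^2/d}.\tag{6}
$$

To prove it, write a standard Gaussian $d\times k$ matrix as $Z=P(Z^\top Z)^{1/2}$. The two factors are independent. By symmetry and (F1), $\mathbb E(Z^\top Z)^{1/2}=aI$ with $a\ge\sqrt d/2$. Thus $P=\mathbb E[Z\mid P]/a$, and Jensen's inequality gives (6).

**Lemma C.2.** *There is $c_1>0$ with the following property. Let $P,P'$ be Haar and $V,V'\sim\nu_J$, all independent. If $J\le k$ or $Js^2\le c_1dk^2$, then*

$$
\mathbb E\exp\big(s\langle PV^\top,P'V'^\top\rangle\big)\le2\exp(CJs^2/d).
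$$

*Proof.* Put $\alpha=2s^2/d$. By (6), the left side is at most $\mathbb E\exp(\alpha\|V'^\top V\|_F^2)$. If $J\le k$, use $\|V'^\top V\|_F^2\le2C_0J$.

Otherwise, fix $V'$ and remove the conditioning on $V$, at the cost of a factor two. Introduce a standard Gaussian $Z\in\mathbb R^{k\times k}$. By (F3),

$$
\mathbb E_Ve^{\alpha\|V'^\top V\|_F^2}=\mathbb E_Z\mathbb E_Ve^{\sqrt{2\alpha}\langle V'Z,V\rangle}\le\mathbb E_Ze^{\alpha\|V'Z\|_F^2/k}\le e^{2\alpha J}.
$$

The last step uses $\mathbb Ee^{xg^2}\le e^{2x}$ for $g\sim\mathsf N$ and $0\le x\le1/4$. It applies because $\alpha\|V'\|^2/k\le4C_0c_1\le1/4$ when $c_1$ is small. ∎

**Lemma C.3.** *Suppose the error is at most $1/4$ when $V\sim\nu$, independently of $P$. Then*

$$
\Lambda(\nu):=\log\mathbb E\exp\big(2t\langle PV^\top,P'V'^\top\rangle\big)\ge c\,k^2d/m,
$$

*where $(P',V')$ is an independent copy of $(P,V)$.*

*Proof.* Put $\tilde t=2M\tilde R^2$ and $J=\max\{1,\lfloor c_1dk^2/(4\tilde t^2)\rfloor\}$, so that $J\ge c_1dk^2/(8\tilde t^2)$. Generate $J$ virtual test tasks,

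$$
\tilde Y=\sqrt{\tilde t}\,P\tilde V^\top+\tilde Z,\qquad\tilde V\sim\nu_J,\quad\tilde Z\sim\mathsf N.
$$

Jointly with $Y$, each column has the law of the sufficient statistic of $2M$ test examples.

Take $\mathcal I=Y$. The chain rule and superadditivity of KL relative to a product measure give $J\Psi\le\mathrm{KL}((Y,\tilde Y)\,\|\,\mathsf N)$. Apply (F4), Cauchy–Schwarz, and Lemma C.2 with $s=2\tilde t$ to obtain

$$
J\Psi\le\tfrac12\Lambda(\nu)+\tfrac12\log2+CJ\tilde t^2/d.
$$

Since $\tilde t^2=4Mm$, Lemma C.1 yields

$$
\frac18\le\frac{Cm}d\Big(1+\frac{\Lambda(\nu)}{k^2}\Big).
$$

The claim follows because $m/d\le1/C_*$. ∎

Lemma C.3 excludes $B=0$, since then $\Lambda=0$. Under $\nu_B$ the error is at most $2\epsilon\le1/4$. If $4Bt^2\le c_1dk^2$, Lemma C.2 gives $\Lambda(\nu_B)\le Ck^2$, which contradicts Lemma C.3 for large $C_*$. Therefore

$$
B\gtrsim1+d/\theta^2.\tag{7}
$$

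By averaging, the error is also at most $1/4$ for some fixed regular $V$. For the point mass at this $V$, (6) gives

$$
\Lambda\le8t^2\|V^\top V\|_F^2/d\lesssim k^2\theta^2B(1+B/k)/d.
$$

Comparing with Lemma C.3,

$$
B\gtrsim\min\Big\{\frac{(d/\theta)^2}m,\ \frac d\theta\sqrt{\frac km}\Big\}.\tag{8}
$$

### C.3 Bounds from rotation invariance

Return to unconditioned $V$. Suppose $\mathcal I$ determines a subspace $S$ of dimension $B\le d/4$, and the conditional law of the test mean $\mu$ is invariant under orthogonal maps fixing $S$ pointwise. Let $\Pi_S$ be the projection onto $S$.

Conditioning further on $\Pi_S\mu$ can only increase $\Psi$. The remaining component of $\mu$ is then uniform on a sphere in $S^\perp$ of radius at most $\tilde R$. By (F3) and (F4), it contributes at most $(2M)^2\tilde R^4/(2(d-B))$. The component in $S$ contributes $M\|\Pi_S\mu\|^2$. Thus

$$
\frac18\le\mathbb E\|\Pi_S\mu\|^2+\frac{4m}d,\qquad\text{and so}\qquad\mathbb E\|\Pi_S\mu\|^2\ge\frac1{16}.
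$$

*First application.* Suppose $B<k$. Reveal all the $\mu_\tau$, and let $S$ be their span. Then $\mathbb E\|\Pi_S\mu\|^2=\tilde R^2B/k$.

Here the conditional law of $\mu$ is also invariant under orthogonal maps of $S$. We may therefore condition only on $\|\Pi_S\mu\|$, which leaves two independent spherical components. Since $\mathbb E\|\Pi_S\mu\|^4\le3\tilde R^4B^2/k^2$, applying (F3) and (F4) to both gives $1/8\le6mB/k^2+4m/d$. Together these bounds show

$$
B\gtrsim k/\tilde R^2+k^2/m.\tag{9}
$$

For $B\ge k$, (9) is immediate.

*Second application.* Suppose $\theta\ge1$ and $B\le d/4$. Take $\mathcal I=Y$, and let $S$ be its column span. The required invariance holds because the joint law of $(Y,\mu)$ is orthogonally invariant.

We have $Y^\top Y\succeq Z^\top(I-\Pi)Z$. Given $P$, the right side is a Wishart matrix independent of $P^\top Y$, and its inverse has mean $I/(d-k-B-1)$. Hence

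$$
\frac{\mathbb E\|\Pi_S\mu\|^2}{\tilde R^2}=\frac{\mathbb E\operatorname{tr}\big(P^\top Y(Y^\top Y)^{-1}Y^\top P\big)}k\le\frac{B(t+k)}{k(d-k-B-1)}\le\frac{12B\theta}d.\tag{10}
$$

It follows that $B\gtrsim d/(\theta\tilde R^2)$. This bound is immediate if $\theta\ge1$ and $B>d/4$, and it follows from (7) if $\theta<1$.

Combining it with (7), (8), (9) and $D\le2\max\{k,d/\theta\}$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Reduction to thresholding

It suffices to find deterministic $\lambda,g>0$ such that $U=\mathsf S_{2\lambda}G$ satisfies $\hat\mu^\top Uu\ge g$ with probability at least $1-\epsilon/2$.

Indeed, work on the event that all inputs have norm at most $X$. By (3) and (F5),

$$
2\gamma W=\mathsf S_{2\lambda}\big(-2\nabla\mathcal L_\rho(W)\big).
$$

Lemma A.4 gives $\|W\|_F\lesssim X^2/\gamma$. For $\gamma\ge CX^4$, the same lemma and (F5) give $\|2\gamma W-U\|_F\lesssim X^6/\gamma$. On the test prompt, therefore,

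$$
|2\gamma\,yf_\rho-\hat\mu^\top Uu|\lesssim X^8/\gamma,
$$

uniformly in $\rho\ge1$. We may take $\gamma_0=C(X^4+X^8/g)$.

### D.2 The three regimes

We choose a large constant $C_1=C_1(\epsilon)$ in Case 1, and afterwards choose $C_*$ much larger.

**Case 1: $B\ge C_1D$.** Since also $B\ge C_1d/\theta^2$, Lemma A.2 gives $\|G-\kappa\Pi\|\lesssim\kappa/\sqrt{C_1}$ with high probability. Take $\lambda=\kappa/4$. By Lemma A.3,

$$
U=\tfrac\kappa2(\Pi+\Delta),\qquad\|\Delta\|_F\lesssim\sqrt{k/C_1}.
$$

Apply Lemma A.1 to $\Pi+\Delta$ with $r=1$. The margin of $U$ is at least $g=\kappa\tilde R^2/4$, except with probability $O(1/C_1+1/\tilde R^2+k/m)$. This is small enough for large $C_1$ and $C_*$.

**Case 2: $D\le\sqrt{km}$.** Here the minimum in (4) equals $D^2/m$. Given the test prompt, $\hat\mu^\top Gu$ is an average of $B$ i.i.d. terms $\langle\hat\mu,a_\tau\rangle\langle b_\tau,u\rangle$, each with mean $\kappa\hat\mu^\top\Pi u$.

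Both $a_\tau$ and $b_\tau$ have covariance $\kappa\Sigma$, where $\Sigma=\Pi+I/\theta$ has trace $D$. Their one-dimensional marginals have kurtosis at most three. By Cauchy–Schwarz, each term has conditional second moment at most $3\kappa^2(\hat\mu^\top\Sigma\hat\mu)(u^\top\Sigma u)$. Averaging over the test prompt,

$$
\begin{aligned}
\frac{\mathbb E\big(\hat\mu^\top(G-\kappa\Pi)u\big)^2}{\kappa^2\tilde R^4}
&\le\frac3B\Big(1+\frac1\theta+\frac D{M\tilde R^2}\Big)\Big(1+\frac1\theta+\frac D{\tilde R^2}\Big)\\
&\lesssim\frac1B\Big(1+\frac d{\theta^2}+\frac D{\tilde R^2}+\frac{D^2}m\Big).
\end{aligned}\tag{11}
$$

The last step uses $D/\theta\le2d/\theta^2$ when $\theta\le1$. Inequality (11) holds in every regime, and in this case its right side is $O(1/C_*)$.

Combining (11) with Lemma A.1 for $\Pi$, we get $\hat\mu^\top Gu\ge\kappa\tilde R^2/4$ except with probability $O(1/C_*)$. Since $\|U-G\|\le2\lambda$, we may take $\lambda=\kappa\tilde R^2/(16X^2)$ and $g=\kappa\tilde R^2/8$.

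**Case 3: $B<C_1D$ and $D>\sqrt{km}$.** Hidden constants may now depend on $C_1$. Since $D>2k$, we have $D\le2d/\theta$. Put $\beta=\theta B$. The hypotheses give

$$
B\ge C_*D\sqrt{k/m}\ge C_*k,\qquad\beta\le2C_1d,\qquad\theta\ge C_*/(2C_1),
$$

where the last bound uses $B\ge C_*d/\theta^2$. For large $C_*$, it follows that $B\le d$ and

$$
\eta:=\sqrt{k/B}+\theta^{-1/2}+\sqrt{d/(B\theta^2)}\lesssim C_*^{-1/2}.
$$

Below, $O(\cdot)$ refers to the operator norm.

Write $BN\,G=AA'^\top$, where $A=\sqrt{k\theta}\,PV^\top+Z$ has columns $\sqrt Na_\tau$, and $A'$ is defined likewise from the $b_\tau$. By (F2), with high probability $\sqrt{k/B}\,V=\bar V+O(\eta)$, where $\bar V$ has orthonormal columns. By (F1) and (F2), with high probability,

$$
P^\top A=\sqrt\beta\,\big(\bar V^\top+O(\eta)\big),\qquad A^\top(I-\Pi)A=dI+O(k+\sqrt{Bd})=dI+O(\beta\eta).
$$

Thus $A^\top A=T_0+O(\beta\eta)$, where $T_0=dI+\beta\bar V\bar V^\top$.

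Both $A^\top A$ and $T_0$ have spectrum in $[d/2,Cd]$. On positive matrices with this spectrum, the square root and inverse square root are Lipschitz in operator norm, with constants $O(d^{-1/2})$ and $O(d^{-3/2})$. Hence

$$
(A^\top A)^{1/2}=T_0^{1/2}+O(\beta\eta/\sqrt d),\qquad(A^\top A)^{-1/2}=T_0^{-1/2}+O(\eta/\sqrt d).
$$

The polar factor $\Omega=A(A^\top A)^{-1/2}$ has orthonormal columns and therefore satisfies

$$
P^\top\Omega=\sqrt r\,\big(\bar V^\top+O(\eta)\big),\qquad r:=\frac\beta{d+\beta}\gtrsim\frac BD.\tag{12}
$$

The same estimates hold for $A'$ and its polar factor $\Omega'$. Consequently $AA'^\top=\Omega T\Omega'^\top$, with

$$
T=(A^\top A)^{1/2}(A'^\top A')^{1/2}=dI+\beta\big(\bar V\bar V^\top+O(\eta)\big).
$$

Choose $2\lambda=(d+\beta/2)/(BN)$. Since $\beta/(BN)=\kappa$, Lemma A.3 gives $U=\frac\kappa2\bar U$, where

$$
\bar U=\Omega(\bar V\bar V^\top+\Delta)\Omega'^\top,\qquad\|\Delta\|_F\lesssim\eta\sqrt k.
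$$

By (12),

$$
\|P^\top\bar UP-rI\|_F\lesssim r\eta\sqrt k,\qquad\|P^\top\bar U\|_F^2+\|\bar UP\|_F^2\lesssim rk,\qquad\|\bar U\|_F^2\lesssim k.
$$

Lemma A.1 shows that $U$ has margin at least $g=\kappa r\tilde R^2/4$, except with probability at most a constant times

$$
\eta^2+\frac1{r\tilde R^2}+\frac k{r^2m}\lesssim\eta^2+\frac D{B\tilde R^2}+\frac{kD^2}{mB^2}\lesssim\frac1{C_*}.
$$

The three cases are exhaustive, so the theorem follows. ∎

## Appendix E. Proof of Theorem 3.3

Under hypothesis (1), we have

$$
nL\ge C_*dk/2,\qquad L\kappa\le1,\qquad n\ge nL\kappa\ge nL^2\kappa^2\ge C_*d/4.\tag{13}
$$

The last inequality follows from $B\ge C_*d/\theta^2$ if $L=N$, and from $L\ge k/(2R^4)$ otherwise. Under either hypothesis, Lemma A.2 thus gives $\|G-\kappa\Pi\|\le\kappa/4$ with high probability.

Index the $nL$ training queries by $i$, and let $a_i$ be the context average for query $u_i$. Define

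$$
\mathcal H(W)=\frac1{nL}\sum_i\log\cosh\big(a_i^\top Wu_i/2\big).
$$

**Lemma E.1.** *Under hypothesis (1), with high probability, every $W$ with $\|W\|_*\le4\sqrt k\|W\|_F$ satisfies $\mathcal H(W)\gtrsim v^2\wedge v$, where $v=\|W\|_F/\sqrt L$.*

*Proof.* We apply Mendelson's small-ball method [24] twice. Normalize $\|W\|_F=1$, and put $\bar a=\sqrt L\,a$ and $\psi(x)=|x|\wedge1$. Note that $\mathbb E\|\bar a\|^2\le2d$. A Gaussian variable $g$ with standard deviation $\sigma$ and any mean satisfies $\mathbb E\psi(g)\ge\psi(\sigma)/4$.

*Queries.* Given the task means and contexts, the queries are independent. By symmetrization and contraction, the expected uniform deviation of $\frac1{nL}\sum_i\psi(\bar a_i^\top Wu_i)$ from its conditional mean is at most

$$
\frac C{nL}\Big(\mathbb E\Big\|\sum_i\varepsilon_i\bar a_i\mu_i^\top\Big\|_F+4\sqrt k\,\mathbb E\Big\|\sum_i\bar a_iz_i^\top\Big\|\Big),
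$$

where the $\varepsilon_i$ are random signs. The first expectation is at most $\sqrt{2nLdR^2}$.

The matrix with columns $\bar a_i$ repeats each of $n$ columns $L$ times. By (13) and the proof of Lemma A.2, its expected operator norm is $O(\sqrt{nL})$. By (F1), the second expectation is $O(\sqrt{dnL})$. Since $R^2\le k$, the expected deviation is $O(\sqrt{dk/(nL)})$.

*Contexts.* Let $W=\sum_j\sigma_jp_jq_j^\top$ be a singular value decomposition, so $\sum_j\sigma_j^2=1$. By concavity of $x\mapsto\sqrt x\wedge1$, the conditional mean is at least

$$
\frac1{4n}\sum_e\psi(\|W^\top\bar a_e\|)\ge\frac1{4n}\sum_e\sum_j\sigma_j^2\psi(\langle p_j,\bar a_e\rangle)\ge\frac14\inf_{\|p\|=1}\frac1n\sum_e\psi(\langle p,\bar a_e\rangle).
$$

Given the task means, the summands in the last average are independent, with means at least $1/4$. Symmetrization and contraction bound the expected uniform deviation of this average by $O(\sqrt{d/n})$.

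By (13), both deviations are $O(C_*^{-1/2})$. With high probability, then, $\frac1{nL}\sum_i\psi(\bar a_i^\top Wu_i)\ge1/20$ for all normalized $W$ in the cone. At least a $1/40$ fraction of the queries must have $|\bar a_i^\top Wu_i|\ge1/40$. Rescale $W$ and use $\log\cosh x\gtrsim x^2\wedge|x|$. ∎

We now prove the theorem. Since $\log(1+e^{-x})=\log2-x/2+\log\cosh(x/2)$, the convex objective associated with linear attention is, up to an additive constant,

$$
\Phi(W)=-\tfrac12\langle G,W\rangle+\mathcal H(W)+\tfrac\kappa4\|W\|_*+\tfrac\gamma2\|W\|_F^2.
$$

**Upper bound on $\Phi$.** We have $\mathbb E(a_i^\top\Pi u_i)^2=R^4+R^2+(R^2+k)/L$. By Markov's inequality and $\log\cosh x\le x^2/2$, with high probability, for all $b\ge0$,

$$
\Phi(b\Pi)\le-bR^2/8+Cb^2h,\qquad h:=R^4+k/L+\gamma k.
$$

A deterministic choice of $b$ thus gives $\Phi(b\Pi)\le-2cR^4/h$.

For the trained $W$, (3) and convexity give

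$$
\Phi(W)-\Phi(b\Pi)\le\|\nabla\mathcal L_\rho(W)-\nabla\mathcal L_\infty(W)\|_F\,\|W-b\Pi\|_F.
$$

Since GD decreases $F$, we have $\lambda\|W\|_*\lesssim1+X^2+\lambda+\gamma$, uniformly in $\rho$. By Lemma A.4, $\Phi(W)\le-cR^4/h$ for all $\rho$ above a deterministic threshold.

**Lower bound on the trace.** Combining this with $\|G-\kappa\Pi\|\le\kappa/4$ yields

$$
\frac\kappa2\operatorname{tr}(\Pi W)\ge\frac{cR^4}h+\frac\kappa8\|W\|_*+\mathcal H(W)+\frac\gamma2\|W\|_F^2.\tag{14}
$$

Under hypothesis (2), $h\le2\gamma k$. By the AM–GM inequality, the right side of (14) is $\gtrsim R^2\|W\|_F/\sqrt k$.

Under hypothesis (1), (14) gives $\|W\|_*\le4\operatorname{tr}(\Pi W)\le4\sqrt k\|W\|_F$, so Lemma E.1 applies. Put $\omega=R^2\sqrt{L/k}\le1$. Since $h\le2k/L$, the right side of (14) is

$$
\gtrsim\omega^2+(v^2\wedge v)\ge\omega v=R^2\|W\|_F/\sqrt k.
$$

In both cases, $\operatorname{tr}(\Pi W)\gtrsim\sqrt k\|W\|_F$.

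**Test error.** Apply Lemma A.1 with $r=\operatorname{tr}(\Pi W)/k$, for which $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F\le\|W\|_F$. The linear margin is at least $r\tilde R^2/2$, except with probability

$$
O(1/k+1/\tilde R^2+k/m)=O(1/C_*).
$$

Finally, (14) gives the deterministic bound $r\gtrsim R^2/h$. By Lemma A.4, $|f_\rho-f_\infty|<r\tilde R^2/2$ once $\rho$ is large enough. ∎

## Appendix F. Proof of Theorem 3.4

Let $n_0=BN^2$. The hypothesis gives $1\le n_0\le cd^2$. For small $c$, it follows that $d$ is large and $N/d$ is small.

Put $p_{\tau,i}=(I-\Pi)u_{\tau,i}$. These vectors are independent standard Gaussians in $\operatorname{range}(P)^\perp$. For $\alpha=(\tau,i,j)$ with $i\le N<j$, let $\phi_\alpha=p_{\tau,i}p_{\tau,j}^\top$. Let $\Sigma$ be the Gram matrix of the $\phi_\alpha$.

**The features are well separated.** Let $\mathcal E$ be the event that each $\phi_\alpha$ is at distance at least $d/4$ from the span of the others.

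Fix $\alpha=(\tau,i,j)$, and condition on all the $p$'s except $p_{\tau,i}$ and $p_{\tau,j}$. Let $\mathcal X$ be the orthogonal complement of $\operatorname{range}(P)$ and the other $2N-2$ vectors of task $\tau$. Its dimension is at least $0.7d$.

Projecting onto $\mathcal X$ on both sides is a contraction, and it has three effects:

- It annihilates the other features of task $\tau$.
- It maps the features of other tasks into a fixed space $\mathcal T$ of dimension at most $n_0$.
- It maps $\phi_\alpha$ to $gg'^\top$, where $g,g'$ are independent standard Gaussians in $\mathcal X$.

The distance in question is therefore at least $\|g\|\|g'\|-q$, where $q$ is the norm of the projection of $gg'^\top$ onto $\mathcal T$.

We have $\mathbb Eq^2\le n_0$. Moreover, $q$ is $\|g'\|$-Lipschitz in $g$, and $(\mathbb E_gq^2)^{1/2}$ is $\sqrt d$-Lipschitz in $g'$. Gaussian concentration gives $q\le\sqrt{n_0}+d/10$ and $\|g\|\|g'\|\ge d/2$, except with probability $Ce^{-c'd}$. A union bound over $\alpha$ yields $\mathbb P(\mathcal E)\ge0.99$.

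**The span misses the signal.** Write $W=\sum_\alpha b_\alpha u_{\tau,i}u_{\tau,j}^\top$, and put $h_\alpha=\langle\mu,u_{\tau,i}\rangle\langle\mu,u_{\tau,j}\rangle$. Then $\|W\|_F^2\ge b^\top\Sigma b$ and $\mu^\top W\mu=b^\top h$. On $\mathcal E$, Cauchy–Schwarz gives, for every $W\in\mathcal S$,

$$
(\mu^\top W\mu)^2\le\|W\|_F^2\;h^\top\Sigma^{-1}h.
$$

The diagonal entries of $\Sigma^{-1}$ are the inverse squared distances above, so they are at most $16/d^2$ on $\mathcal E$. For $\alpha\ne\alpha'$, some vector $p$ occurs in exactly one of $\phi_\alpha$ and $\phi_{\alpha'}$. Flipping its sign preserves both the joint law and $\mathcal E$, and negates $(\Sigma^{-1})_{\alpha\alpha'}$. Thus $\mathbb E[\Sigma^{-1}1_{\mathcal E}]$ is diagonal.

The vector $h$ is independent of the $p$'s, and $\mathbb Eh_\alpha^2\le3\tilde R^4(1+\kappa)^2$. Hence

$$
\mathbb E\big[h^\top\Sigma^{-1}h\,1_{\mathcal E}\big]\le\frac{48\,n_0\tilde R^4(1+\kappa)^2}{d^2}\le\frac{48c}M.
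$$

Set $\delta=10^{-3}$. For small $c$, with probability at least $0.95$ we have $|\mu^\top W\mu|\le\delta\|W\|_F/\sqrt M$ for all $W\in\mathcal S$.

**The noise causes errors.** The choice $W=0$ has error $1/2$, so normalize $\|W\|_F=1$. In terms of its singular values,

$$
\mathbb Ee^{-\|Wz\|^2/(2\delta)}=\prod_j(1+\sigma_j^2/\delta)^{-1/2}\le\sqrt\delta.
$$

Thus $\mathbb P(\|Wz\|^2\le\delta)\le2\sqrt\delta$. Conditioning on $z$ gives $\mathbb P(|\xi^\top Wz|\le\delta)\le3\sqrt\delta<0.1$.

With probability at least $0.85$, therefore, $|\xi^\top Wz|/\sqrt M>|\mu^\top W\mu|$. This event is unchanged under the four equally likely sign choices $(\pm\xi,\pm z)$. The two choices that make $\xi^\top Wz$ negative have average margin

$$
\mu^\top W\mu-|\xi^\top Wz|/\sqrt M<0.
$$

At least one of the four choices is thus misclassified, and the error is at least $0.85/4>1/5$. ∎
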